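# Existence of Solutions for Some Non-Monotone Quasi-Variational Inequalities in Divergence Form.

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Vescan [17, Theorem 1 and Corollary 1] solves the quasi-variational inequality

$$\text{(QVI)}\qquad h(u,u)\le h(u,w)+g(u,u,w)\quad\text{for all }w$$

when $g(u,\cdot,\cdot)$ is monotone, or when $g(\cdot,\cdot,w)$ is upper semicontinuous (usc) for the topology that supplies compactness. We show (Theorem 1 in Sect. 2) that neither property is needed if $g$ comes from a scalar operator $-\operatorname{div}a(x,u,\nabla v)$ on a bounded Lipschitz domain of $\mathbb R^n$, $n\ge2$, and $h$ is of lower order. The field $a$ must be continuous in the gradient, satisfy the usual growth and coercivity bounds, and be *tame* in the sense defined below. Within these bounds, every monotone field and every real-analytic field is tame. Thus the operator may change type and need not have a potential. Theorem 2 is a common extension of this result and of Vescan's theorem in arbitrary separated topological vector spaces.

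The general existence theorems known to us retain some form of monotonicity or weak continuity: monotonicity itself [9], [12], pseudomonotonicity in the sense of Brezis [4], [10], or quasimonotonicity and related properties [2], [5]. For scalar operators in divergence form, pseudomonotonicity essentially forces $a$ to be monotone [3]. Example 1 in Sect. 3 is neither pseudomonotone nor quasimonotone. Convex integration gives solutions of non-monotone equations with special structure [7], [8], [11], [15], [18]. We know of no earlier theorem covering all coercive analytic fields, even for the Dirichlet problem (Example 3).

We use Tartar's div–curl oscillations [16] and an iteration in the spirit of convex integration. The passage from a continuous selection to a fixed point goes back to [1]. Convex integration usually absorbs its errors in an open set of admissible states, which need not exist here. We correct the errors instead by solving an auxiliary inequality, whose field is built from chords of the graph of $a$ so that Minty's monotonicity estimate applies.

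Fix $1<r<\infty$, $r'=r/(r-1)$ and $c,k>0$. Let $\mathcal A$ be the set of continuous fields $a:\mathbb R^n\to\mathbb R^n$ whose graphs lie in

$$\mathcal K=\{(\xi,\sigma):\ \sigma\cdot\xi\ge c(|\xi|^r+|\sigma|^{r'})-k\}.$$

Up to the choice of constants, this means $a(\xi)\cdot\xi\ge c|\xi|^r-k$ and $|a(\xi)|\le C(1+|\xi|^{r-1})$. With locally uniform convergence, $\mathcal A$ is a separable metrizable space.

DEFINITION. A field $a\in\mathcal A$ is *monotone at* $\zeta$ if $(a(\xi)-a(\zeta))\cdot(\xi-\zeta)\ge0$ for all $\xi$. It is *flat at* $\zeta$ if, for some $\eta\ne0$,

$$\sup_{t\le1}\,a(\zeta+t\eta)\cdot\eta\ \le\ \inf_{t\ge0}\,a(\zeta+t\eta)\cdot\eta .$$

It is *tame* if it is monotone at every point at which it is flat.

REMARKS. 1) Monotone fields are tame.

2) Flatness forces $t\mapsto a(\zeta+t\eta)\cdot\eta$ to be constant on $[0,1]$, whereas this function tends to $+\infty$ with $t$. Hence strictly monotone fields and real-analytic fields in $\mathcal A$ have no flat points.

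## 2. – The existence theorem.

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $X$ be a closed subspace with $W_0^{1,r}(D)\subset X\subset W^{1,r}(D)$. We write $\|\cdot\|$ for its norm and $\|\cdot\|_q$ for the $L^q$ norm. Closed balls of $X$ are compact in $L^r$, and on them the weak and $L^r$ topologies agree.

A *family of fields* $(a_p)$ consists of measurable maps $a_p:D\to\mathcal A$ such that $p_j\to p$ implies $a_{p_j}\to a_p$ in measure. For a parameter in $X$, convergence means weak convergence. The family is *tame* if, for each $p$, $a_p(x)$ is tame for almost every $x$. We abbreviate $a_p(x)(\nabla v(x))$ to $a_p(\nabla v)$. A Carathéodory function with $a(x,t,\cdot)\in\mathcal A$ gives the family $a_u(x)=a(x,u(x),\cdot)$.

THEOREM 1. *Let $(a_u)_{u\in X}$ be a tame family of fields and put*

$$g(u,v,w)=\int_D a_u(\nabla v)\cdot\nabla(w-v)\,dx .$$

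*Let $h:X\times X\to\mathbb R\cup\{+\infty\}$ satisfy the following conditions.*

(H1) *$h(u,\cdot)$ is convex.*

(H2) *$h$ is weakly sequentially lower semicontinuous (lsc).*

(H3) *If $u_j\rightharpoonup u$ and $w\in X$, there are $w_j\to w$ in norm with $\limsup h(u_j,w_j)\le h(u,w)$.*

(H4) *For all $L,\varepsilon>0$ there is $\delta>0$ such that $h(u,v+\phi)\le h(u,v)+\varepsilon$ whenever $\phi\in C_c^\infty(D)$, $0\le\phi\le\delta$ and $\|u\|,\|v\|,\|\nabla\phi\|_\infty\le L$.*

(H5) *There are $w_0\in X$ and a bounded set $K\subset X$ such that $h(\cdot,w_0)$ is finite and weakly sequentially usc, and*
$$h(v,v)>h(v,w_0)+g(v,v,w_0)\qquad\text{for }v\notin K.$$

*Then some $u\in K$ satisfies (QVI) for all $w\in X$.*

REMARKS. Conditions (H1), (H2) and (H5) correspond to (1), (5) and the coercivity in (C2) of [17]. Condition (H3) is weaker than (4) there, and it admits implicit obstacles (Example 2). Condition (H4) is the meaning of "lower order". A finite, weakly sequentially continuous $h$ satisfies (H2)–(H4).

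The differential structure of $g$ matters. On the unit ball of $\ell^2$, consider the Kakutani-type map $Tv=(1-\|v\|^2,v_1,v_2,\dots)$ and put $A=I-T$. For $\eta\ne0$, the polynomial $t\mapsto\langle A(v+t\eta),\eta\rangle$ is never constant. Yet the variational inequality for $A$ has no solution, since $T$ maps the ball into itself without a fixed point. We do not know whether tameness can be omitted from Theorem 1.

The hypotheses also make sense when the first variable is a pair $(s,u)$, with $s$ in a compact metric space $S$. In that case $w_0$, $K$ and the $\delta$ of (H4) are required to be independent of $s$.

THEOREM 2. *Let $h,g$ satisfy the hypotheses of Theorem 1 with such a parameter $s\in S$. Let $Y$ be a convex subset of a separated topological vector space and let $\pi:Y\to S$ be continuous. For $q=(y,u)\in Y\times X$ and $y'\in Y$, let $h_0(q,\cdot):Y\to\mathbb R\cup\{+\infty\}$ and $g_0(q,y',\cdot):Y\to\mathbb R$ be convex, with $g_0(q,y',y')=0$.*

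*With $u$ restricted to any ball with its weak topology, suppose that $h_0$ is lsc, that each $h_0(\cdot,y')$ is usc, and that one of the following holds.*

(C1) *Each $g_0(\cdot,y',\cdot)$ is lsc, $g_0(q,y',y'')+g_0(q,y'',y')\le0$, and*
$$\limsup_{t\downarrow0}g_0(q,y'+t(y''-y'),y'')\le g_0(q,y',y'').$$

(C2) *Each $g_0(\cdot,\cdot,y')$ is usc.*

*Suppose finally that there are $y_0\in Y$ and a compact set $Y_0\subset Y$ such that*

$$h_0(q,y)\le h_0(q,y')+g_0(q,y,y')\tag{1}$$

*fails for $y'=y_0$ whenever $q=(y,u)$ and $y\notin Y_0$. Then there is $q=(y,u)$ such that (1) holds for all $y'\in Y$ and $u$ solves (QVI) with $s=\pi(y)$.*

Vescan's theorem is the case in which $h_0,g_0$ do not depend on $u$. Take for $Y$ his set $C_1\cap C_2$, which his proof treats as convex, with the supremum of his two topologies. These agree on his compact set, as noted at the start of that proof.

Both theorems rest on the next one, which is proved in Sect. 4.

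THEOREM 3. *Let $P$ be a compact metric space and $(a_p)_{p\in P}$ a tame family. Let $h:P\times X\to\mathbb R\cup\{+\infty\}$ satisfy (H1)–(H4) with $p$ as first variable, uniformly on $P$ in (H4). Assume $\sup_p h(p,w_0)<\infty$ for some $w_0$. Given $\theta>0$ and a continuous map $p\mapsto\bar u_p\in L^r(D)$, put*

$$h_p(w)=h(p,w)+\theta\|w-\bar u_p\|_r^r .$$

*Then there is a bounded map $U:P\to X$, continuous into $L^r$, such that*

$$h_p(U_p)\le h_p(w)+\int_D a_p(\nabla U_p)\cdot\nabla(w-U_p)\qquad(p\in P,\ w\in X).\tag{2}$$

*If, for each $p$, almost every $a_p(x)$ has no flat points, then $U$ can be chosen with $p\mapsto\nabla U_p$ continuous into $L^1$.*

In each of these settings, (H2) bounds $h$ below for bounded $p$ and $\|w-w_0\|\le1$. Convexity and the upper bound at $w_0$ then give

$$h(p,w)\ge-C(1+\|w\|)\quad\text{for $p$ in a bounded set.}\tag{3}$$

PROOF OF THEOREM 1. We include the parameter $s$ and write $p=(s,u)$. We shall construct a ball $B$ and a weakly continuous map $T:S\times B\to B$ such that $T(s,u)=u$ implies (QVI). Schauder's theorem then gives a solution, and every solution lies in $K$ by (H5).

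Enlarge $K$ to a closed ball centred at $w_0$. Young's inequality gives a constant $C_0$ with
$$\int a_p(\nabla v)\cdot\nabla(v-w_0)\ge c\|\nabla v\|_r^r-C_0.$$
Let $\Sigma(p)$ be the set of $v$ satisfying

$$h(p,v)+\|v-u\|_r^r+c\|\nabla v\|_r^r\le h(p,w_0)+\|w_0-u\|_r^r+C_0.\tag{4}$$

By (3), $\Sigma$ is bounded on bounded sets.

Suppose that $p_j\to p\in S\times K$, $v_j\in\Sigma(p_j)$ and $v_j\rightharpoonup v$. By (H2) and (H5), $v\in\Sigma(p)$ and

$$c\limsup\|\nabla v_j\|_r^r\le h(p,w_0)-h(p,v)+\|w_0-u\|_r^r+C_0 .$$

Also $v_j\to v$ in $L^r$. Thus $\limsup\|v_j-w_0\|<R_1$, with $R_1$ independent of the sequences. Let $B\supset K$ be a closed ball centred at $w_0$ of radius at least $R_1$, and let $d(u)$ be the $L^r$ distance from $u$ to $K$. By compactness there is $\kappa>0$ such that $\Sigma(s,u)\subset B$ whenever $u\in B$ and $d(u)\le2\kappa$.

Apply Theorem 3 on $P=S\times B$, with $\theta=1$ and $\bar u_p=u$, to the function

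$$h(p,w)+t_0\,d(u)\|w-w_0\|_r^r,\qquad t_0>0 .$$

Testing (2) with $w_0$ gives $U_p\in\Sigma(p)$ and $t_0d(u)\|U_p-w_0\|_r^r\le C$, with $C$ independent of $t_0$. Take $t_0$ so large that $d(u)\ge\kappa$ implies $\|U_p-w_0\|_r<\kappa$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\kappa]$ and to $0$ on $[2\kappa,\infty)$. Put

$$T(p)=w_0+\chi(d(u))(U_p-w_0)\in B .$$

Suppose $T(s,u)=u$. If $d(u)\ge\kappa$, then $d(u)\le\|u-w_0\|_r<\kappa$, which is absurd. Hence $u=U_p$. Test (2) with $u+t(w-u)$, use convexity, divide by $t$ and let $t\downarrow0$. The term $t^{r-1}\|w-u\|_r^r$ disappears, leaving

$$h(p,u)+t_0d(u)\|u-w_0\|_r^r\le h(p,w)+t_0d(u)\|w-w_0\|_r^r+g(p,u,w).$$

The choice $w=w_0$ and (H5) give $u\in K$. So $d(u)=0$, and this inequality is (QVI). ∎

PROOF OF THEOREM 2. Say that $y'$ *improves* $q=(y,u)$ if (1) fails. The improving points form a convex set which does not contain $y$.

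If some point improves $q\in Y\times B$, then one point improves all points of a neighbourhood of $q$. Under (C2) this follows from semicontinuity. Under (C1), Minty's argument, as at the end of the proof in [17], gives $y'$ with $h_0(q,y)+g_0(q,y',y)>h_0(q,y')$. This condition is open in $q$, and by monotonicity it implies that $y'$ improves $q$.

Suppose that the theorem fails. Then every point of the closed set $Z=\{(y,u)\in Y\times B:T(\pi y,u)=u\}$ can be improved. Cover the compact set $Z\cap(Y_0\times B)$ by finitely many open sets $O_i$, $i\ge1$, each improved by a point $y_i$. Add $(Y\setminus Y_0)\times B$ and the complement of $Z$, assigning $y_0$ to both.

Let $\Pi$ be the convex hull of these points, and let $(\chi_i)$ be a subordinate partition of unity on $\Pi\times B$. By Schauder's theorem, the map
$$(y,u)\mapsto\Big(\sum\chi_i(y,u)y_i,\ T(\pi y,u)\Big)$$
has a fixed point. It belongs to $Z$, so $y$ is a convex combination of points improving $(y,u)$. This is a contradiction. ∎

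## 3. – Examples.

EXAMPLE 1. Let $X=W^{1,r}(D)$, $f\in L^{r'}(D)$ and

$$h(u,w)=\frac1r\int_D|w|^r-\int_Dfw+\iint_{D\times D}(w(x)-u(y))_+\,dx\,dy .$$

This function is convex in $w$ and weakly sequentially continuous, and (H5) holds with $w_0=0$. Hence (QVI) is solvable for every tame family. The field $(|\xi_i|^{r-2}\xi_i)_i$ gives the plasma problem of [17, Example 1].

Now take $n=2$, $r=4$ and

$$a(\xi)=|\xi|^2\xi+(\xi_2^2-\xi_1,\ \xi_2).$$

This field is polynomial, hence tame. It is not a gradient, and the operator is hyperbolic for small $\xi$. Let $v_j\rightharpoonup0$ be sawtooth functions of $x_1$ with slopes $\pm\frac12$. Omitting the idle first variable of $g$, we have

$$g(v_j,0)=\tfrac3{16}|D|,\qquad g(v_j,-v_j)=g(-v_j,v_j)=\tfrac38|D| .$$

The first identity rules out weak upper semicontinuity and Brezis pseudomonotonicity. The second rules out monotonicity and quasimonotonicity.

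EXAMPLE 2. Let $X=W_0^{1,r}(D)$ and $f\in X^*$. Let $\psi:X\to W^{1,r}(D)$ take weakly convergent sequences to norm convergent ones, with $\psi(u)\le0$. Put $h(u,w)=-\langle f,w\rangle$ if $w\ge\psi(u)$, and $h(u,w)=+\infty$ otherwise.

For feasible $w$, (H3) holds with $w_j=\max(w,\psi(u_j))$. Condition (H4) holds because $\phi\ge0$, and (H5) holds with $w_0=0$. So for every tame family there is $u\ge\psi(u)$ with

$$\int_Da_u(\nabla u)\cdot\nabla(w-u)\ge\langle f,w-u\rangle\qquad\text{for all }w\in X,\ w\ge\psi(u).$$

EXAMPLE 3. Let $a(x,t,\xi)$ and $b(x,t,\xi)$ be Carathéodory functions. Suppose that $a(x,t,\cdot)\in\mathcal A$ has no flat points and that $|b|\le C(1+|t|+|\xi|)^\alpha$, where $0\le\alpha<r-1$. Then the Leray–Lions equation

$$-\operatorname{div}a(x,u,\nabla u)+b(x,u,\nabla u)=f$$

has a weak solution in $X=W_0^{1,r}(D)$ for every $f\in X^*$.

Indeed, let $B$ be the ball of radius $L$ in $X$. The functions $b(\cdot,v,\nabla v)$, $v\in B$, lie in a ball $B'\subset L^{r'}$ of radius $C(1+L)^\alpha$. Apply Theorem 3 on $P=B\times B'$, with its weak topology, to $p=(u,\beta)$, $\bar u_p=u$ and $h(p,w)=\int\beta w-\langle f,w\rangle$. Testing with $0$ and using Poincaré's inequality gives

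$$c'\|U_p\|^r\le k|D|+\theta L^r+C(1+L)^\alpha\|U_p\| .$$

For $\theta=c'/2$ and large $L$, this implies $U_p\in B$. By the last assertion of Theorem 3, $p\mapsto(U_p,b(\cdot,U_p,\nabla U_p))$ is a continuous self-map of $P$. It has a fixed point, which solves the equation.

## 4. – Continuous families of solutions.

This section proves Theorem 3. Constants $C$ do not depend on the fields, on $p$, or on the numbers $\varepsilon,\delta,\Lambda$ below. We repeatedly use that continuous maps preserve convergence in measure. With the growth bounds and Vitali's theorem, this gives norm continuity of the superpositions that occur.

Write $z=(\xi,\sigma)$. For $z,z'\in\mathcal K$, Young's inequality gives

$$(\sigma-\sigma')\cdot(\xi-\xi')\ge\tfrac c2|\xi|^r-C(1+|\xi'|^r).\tag{5}$$

Call a segment $[z,z']$ *null* if $(\sigma-\sigma')\cdot(\xi-\xi')=0$. Each function $z\mapsto(\sigma-\sigma_0)\cdot(\xi-\xi_0)$ is affine on null segments.

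Let $\mathcal R_a$ be the smallest closed set which contains the graph of $a$ and every null segment with endpoints in the set. Then $\mathcal R_a\subset\mathcal K$, and the sections of $\mathcal R_a$ with $\xi$ fixed are convex. Write $b\prec a$ if $b$ is continuous and its graph lies in $\mathcal R_a$. This relation is transitive. If $b\prec a$, any inequality $(a(\xi)-\sigma_0)\cdot(\xi-\xi_0)\ge-\delta$ valid for all $\xi$ is inherited by $b$.

LEMMA 1. *For $\delta>0$ there is a continuous map $\Gamma_\delta:\mathcal A\times\mathbb R^n\to\mathcal A$ such that $b=\Gamma_\delta(a,\zeta)$ satisfies $b\prec a$ and*

$$(b(\xi)-a(\zeta))\cdot(\xi-\zeta)\ge-\delta\quad\text{for all }\xi .$$

*Moreover, $b(\xi)=a(\xi)$ whenever $(a(\xi)-a(\zeta))\cdot(\xi-\zeta)\ge0$. Each $(\xi,b(\xi))$ is an average of points $(\xi,\sigma_\lambda)$ on null chords of the graph of $a$, possibly degenerate, which lie over a half-line from $\zeta$.*

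PROOF. Put $\eta=\xi-\zeta$ and $\varphi(t)=(a(\zeta+t\eta)-a(\zeta))\cdot\eta$. Then $\varphi(0)=0$, and $\varphi(t)\ge0$ for large $t$ by (5). Let $-\delta<\lambda<0$. If $\varphi(1)\ge\lambda$, put $\sigma_\lambda=a(\xi)$.

Otherwise let $(t_-,t_+)$ be the component of $\{\varphi<\lambda\}$ containing $1$, so that $0<t_-<1<t_+<\infty$. The chord joining the graph points over $\zeta+t_\pm\eta$ is null. Let $(\xi,\sigma_\lambda)$ be its point over $\xi$. Then $(\sigma_\lambda-a(\zeta))\cdot\eta=\lambda$. The numbers $t_\pm$ are monotone in $\lambda$, so we can define

$$b(\xi)=\frac1\delta\int_{-\delta}^0\sigma_\lambda\,d\lambda .$$

Only continuity remains to be checked. Let $(a_j,\zeta_j,\xi_j)\to(a,\zeta,\xi)$, so that $\varphi_j\to\varphi$ locally uniformly. Exclude $\lambda=\varphi(1)$ and the countably many local maximum values of $\varphi$. For any remaining $\lambda>\varphi(1)$, the function $\varphi$ exceeds $\lambda$ arbitrarily near $t_-$ and $t_+$. Hence the corresponding endpoints for $\varphi_j$ converge to $t_\pm$. Thus $\sigma_\lambda^j\to\sigma_\lambda$ for almost all $\lambda$. Since $(\xi_j,\sigma^j_\lambda)\in\mathcal K$, dominated convergence applies. ∎

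We next introduce a relaxed error. Let $Q=(0,1)^n$. Consider pairs $\Theta=(\phi,\Xi)$ consisting of a function and a skew-symmetric matrix field, both of class $C_c^\infty(Q)$. Put $\mathcal D\Theta=(\nabla\phi,\operatorname{div}\Xi)$. Its second component is divergence free. For $\Lambda\ge2$ and $\gamma=(a,\zeta,\rho)\in\mathcal A\times\mathbb R^n\times[0,1]$, set

$$f_\gamma(z)=\Lambda|\sigma-a(\xi)|^{r'}+\rho|\xi-\zeta|,\qquad F_\gamma(z)=\inf_\Theta\int_Qf_\gamma(z+\mathcal D\Theta(y))\,dy .$$

We use the following result [6, Theorems 5.3 and 6.9]. If $\tilde f\ge0$ is continuous on a space of matrices, then $A\mapsto\inf_{\Theta\in C_c^\infty}\int_Q\tilde f(A+\nabla\Theta)$ is continuous and convex along rank-one segments.

The linear map $\nabla\Theta\mapsto\mathcal D\Theta$ sends $(\alpha,N)\otimes\nu$, with $N$ skew, to $(\alpha\nu,N\nu)$. Since $n\ge2$, these images are exactly the null directions, which span $\mathbb R^{2n}$. Therefore $F_\gamma$ is continuous and convex along null segments. In particular it is convex in $\xi$ and in $\sigma$ separately.

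The function $\ell(z)=1+|\zeta|+(\sigma\cdot\xi+k)/c$ is affine along null segments, and on $\mathcal K$

$$1+|\zeta|+|\xi|^r\le\ell(z)\le C(1+|\zeta|+|\xi|^r).$$

On the graph of $a$ we have $F_\gamma\le\rho|\xi-\zeta|\le\rho\ell$. Consequently

$$F_\gamma\le\rho\ell\quad\text{on }\mathcal R_a,\text{ for every }\Lambda.\tag{6}$$

LEMMA 2. *For each $\Lambda\ge2$ there is a continuous map $a\mapsto M_a$ from $\mathcal A$ to the strictly monotone continuous fields such that*

$$F_{(a,0,0)}(\xi,M_a(\xi))\le C(1+|\xi|^r).$$

*The fields $M_a$ satisfy the bounds defining $\mathcal A$ with constants $c',k'$ independent of $a$ and $\Lambda$.*

PROOF. Let $0<\vartheta<1$. Choose points $\zeta_i$ with $|\zeta_i|\to\infty$ and numbers $\delta_i>0$ such that every $\omega\in\mathbb R^n$ has an index $i$ with

$$\delta_i+|\omega-\zeta_i|\le\vartheta(1+|\omega|)^{-r}.$$

Put $b_0=a$, $\sigma_i=b_{i-1}(\zeta_i)$ and $b_i=\Gamma_{\delta_i}(b_{i-1},\zeta_i)$. By (5) and Lemma 1, on each ball the sequence is stationary from an index independent of $a$. Its limit $b\prec a$ therefore depends continuously on $a$. Since $b\prec b_i$,

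$$(b(\xi)-\sigma_i)\cdot(\xi-\zeta_i)\ge-\delta_i\quad\text{for all }i,\xi .$$

Add these inequalities at $\xi=\omega\pm y$, where $|y|\le1$ and $i$ is chosen for $\omega$. The growth bound gives

$$(b(\omega+y)-b(\omega-y))\cdot y\ge-C\vartheta(1+|\omega|)^{-1}.$$

Put $s=1/\Lambda$, and let $\bar b(\xi)$ be the mean of $b$ over $\xi+B_s$, where $B_s$ is the Euclidean ball of radius $s$. This is a $C^1$ field. For a unit vector $\nu$, with $l=(s^2-|y|^2)^{1/2}$,

$$\nu\cdot D\bar b(\xi)\nu=\frac1{|B_s|}\int_{B_s\cap\nu^\perp}\nu\cdot\big[b(\xi+y+l\nu)-b(\xi+y-l\nu)\big]dy\ge-\frac{C\vartheta}{s^2(1+|\xi|)} .$$

The field $J(\xi)=(1+|\xi|^2)^{(r-2)/2}\xi$ satisfies $\nu\cdot DJ(\xi)\nu\ge C^{-1}(1+|\xi|)^{-1}$. So $M_a=(1-s)\bar b+sJ$ is strictly monotone if $\vartheta$ is a small multiple of $s^3$. Its growth and coercivity follow from those of $b$ and $J$.

Write $F=F_{(a,0,0)}$. By (6), $F$ vanishes on the graph of $b$. Also $F\le C\Lambda(1+|\xi|^r+|\sigma|^{r'})$ everywhere. For $|y|\le s$ we can write $\xi=(1-s)(\xi+y)+s\xi'$ with $|\xi'-\xi|\le1$. Convexity in the first variable gives
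$$F(\xi,b(\xi+y))\le Cs\Lambda(1+|\xi|^r).$$
Convexity in the second variable and $s\Lambda=1$ finish the proof. ∎

The next lemma supplies the field that corrects the errors.

LEMMA 3. *There is a continuous map $(\varepsilon,a)\mapsto a^\varepsilon$ from $[0,1]\times\mathcal A$ to $\mathcal A$, with $|a^\varepsilon(\xi)-a(\xi)|\le C\varepsilon(1+|\xi|^{r-1})$, such that the following holds for each $\varepsilon\in(0,1)$.*

*There is a continuous function $\mu(a,\zeta,\xi)\in[0,1]$ which is positive whenever $\xi\ne\zeta$ and $a$ is not flat at $\zeta$. For each $\delta>0$ there is a continuous map $G:[0,1]\times\mathcal A\times\mathbb R^n\to\mathcal A$ such that, for all values of the variables and of $\Lambda$,*

$$(G(0,a,\zeta)(\xi)-a^\varepsilon(\zeta))\cdot(\xi-\zeta)\ge\varepsilon\mu(a,\zeta,\xi)-\delta,\tag{7}$$

$$F_{(a^t,\zeta,\rho)}\big(\xi,G(t,a,\zeta)(\xi)\big)\le\rho|\xi-\zeta|+C\varepsilon(1+|\zeta|+|\xi|^r).\tag{8}$$

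PROOF. Let $\mathcal O$ be the set of continuous maps $\Phi:\mathcal A\to\mathcal A$ with $\Phi a\prec a$ for all $a$. It contains the identity and each $\Gamma_\delta(\cdot,\zeta)$, and it is closed under composition.

For each rational open ball $V$, apply the Lindelöf property to the open sets $\{(a,\xi):\Phi a(\xi)\in V\}$, $\Phi\in\mathcal O$. We obtain a sequence $\Psi_i\in\mathcal O$ such that $\{\Psi_ia(\xi)\}_i$ is dense in $\{\Phi a(\xi):\Phi\in\mathcal O\}$ for every $(a,\xi)$. Following a device of Michael [14], put

$$\Psi=\sum_{i\ge1}2^{-i}\Psi_i\in\mathcal O,\qquad a^\varepsilon=(1-\varepsilon)a+\varepsilon\Psi a .$$

The function

$$m(a,\zeta,\xi)=\sup_{\Phi\in\mathcal O}(\Phi a(\xi)-a^\varepsilon(\zeta))\cdot(\xi-\zeta)$$

is lsc and vanishes for $\xi=\zeta$. For $\eta=\xi-\zeta\ne0$, let $H^+(t)$ and $H^-(t)$ be the supremum and infimum of $\eta\cdot\Phi a(\zeta+t\eta)$ over $\mathcal O$.

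Both functions are nondecreasing. Indeed, let $t<t'$. Composing $\Phi$ with $\Gamma_\delta(\cdot,\zeta+t\eta)$ and letting $\delta\downarrow0$ gives $H^+(t)\le H^+(t')$. Using the centre $\zeta+t'\eta$ gives $H^-(t)\le H^-(t')$.

If $H^-(0)<H^+(0)$, the choice of $\Psi$ gives $\eta\cdot a^\varepsilon(\zeta)<H^+(0)\le H^+(1)$, so $m>0$. Otherwise

$$\eta\cdot a^\varepsilon(\zeta)=H^-(0)\le\inf_{t\ge0}\eta\cdot a(\zeta+t\eta)\le\sup_{t\le1}\eta\cdot a(\zeta+t\eta)\le H^+(1).$$

The middle inequality is strict unless $a$ is flat at $\zeta$. Thus $m\ge0$ everywhere, and $m>0$ wherever $\mu$ is required to be positive. Using a metric on $\mathcal A\times\mathbb R^{2n}$, put

$$\mu(\omega)=\inf_{\omega'}\{\min(1,m(\omega'))+\operatorname{dist}(\omega,\omega')\}.$$

Then $\mu$ is continuous, $0\le\mu\le\min(1,m)$, and $\mu>0$ wherever $m>0$.

Near each point, a single $\Phi\in\mathcal O$ satisfies $(\Phi a(\xi)-a^\varepsilon(\zeta))\cdot(\xi-\zeta)>\mu-\delta$. Take a subordinate locally finite partition of unity $(\chi_i)$, with corresponding maps $\Phi_i$, and set

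$$G(t,a,\zeta)(\xi)=(1-\varepsilon)\,\Gamma_\delta\big((a^t)^\varepsilon,\zeta\big)(\xi)+\varepsilon\sum_i\chi_i(a,\zeta,\xi)\,\Phi_i(a^t)(\xi).$$

Then $G(t,a,\zeta)\prec a^t$, and (7) follows from Lemma 1.

Let $F=F_{(a^t,\zeta,\rho)}$. Convexity in $\sigma$ and (6) give $F\le\rho|\xi-\zeta|+C\varepsilon\ell$ on the graph of $(a^t)^\varepsilon$. The right side is affine along null chords over half-lines from $\zeta$, and it is affine in $\sigma$. By Lemma 1 the same bound holds on the graph of $\Gamma_\delta((a^t)^\varepsilon,\zeta)$. Applying (6) to the second part of $G$ and using convexity in $\sigma$ gives (8). ∎

We return to the functions $h_p$ of Theorem 3. For $0<\delta\le1$, consider the inequality

$$h_p(v)\le h_p(w)+\int_D\sigma\cdot\nabla(w-v)+\delta(1+\|v\|+\|w\|)\qquad(w\in X).\tag{9}$$

A *$\delta$-solution* for a family $(b_p)$ is a norm continuous map $p\mapsto v_p\in X$ satisfying (9) with $\sigma=b_p(\nabla v_p)$. Testing with $w_0$ and using (3) gives $\|v_p\|\le R$, where $R$ depends neither on $\delta$ nor on the family. We choose $R$ to serve also for fields with the constants $c',k'$.

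LEMMA 4. *Let $(b_p)$ be a family of fields. Let $v_p\in X$, $\sigma_p\in L^{r'}$, $\zeta_p\in L^r$ and $\rho_p\in L^1(D;[0,1])$ be norm continuous in $p$, and put $\gamma_p=(b_p,\zeta_p,\rho_p)$. Suppose that, for every $p$, the pair $(v_p,\sigma_p)$ satisfies (9), $\|v_p\|\le R$, and*

$$\int_DF_{\gamma_p}(\nabla v_p,\sigma_p)<\beta .$$

*If $\delta'=(R+2)\delta+(\beta/\Lambda)^{1/r'}\le1$, there is a $\delta'$-solution $\tilde v$ for $(b_p)$ with*

$$\|\tilde v_p-v_p\|_r\le\delta,\qquad\int_D\rho_p|\nabla\tilde v_p-\zeta_p|<\beta .$$

PROOF. Put $E_p(x,z)=f_{\gamma_p(x)}\big((\nabla v_p(x),\sigma_p(x))+z\big)$. For each closed ball $V\subset\mathbb R^{2n}$, the map $p\mapsto E_p$ is continuous into $L^1(D;C(V))$.

Fix $p$. The infimum defining $F$ can be taken over a countable set containing $\Theta=0$. By monotone convergence there is a measurable choice $x\mapsto\Theta(x;\cdot)$, with finitely many values, such that

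$$\int_D\int_QE_p(x,\mathcal D_y\Theta(x;y))\,dy\,dx<\beta.\tag{10}$$

After a change on a set of small measure, this choice is constant on each of finitely many dyadic cubes with closure in $D$, and zero elsewhere. Inequality (10) persists near $p$. Take finitely many such choices $\Theta_1,\dots,\Theta_m$ whose neighbourhoods cover $P$, and a subordinate partition of unity $(\chi_i)$.

Divide $Q$ into $N^n$ equal cubes $Q_l$. Let $t_{il}(p)$ be the length of

$$[l-1,l]\cap\Big[N^n\sum_{i'<i}\chi_{i'}(p),\ N^n\sum_{i'\le i}\chi_{i'}(p)\Big].$$

On $Q_l$ place a copy of $\sum_it_{il}(p)\Theta_i(x;\cdot)$, rescaled so that the values of its gradient are unchanged. This defines $\Theta(p,x;\cdot)$, continuous in $p$, with gradients bounded independently of $N$. All but at most $m$ cubes carry a single $\Theta_i$, and those carrying only $\Theta_i$ have total volume at most $\chi_i(p)$. For large $N$, therefore, (10) holds for $\Theta(p,\cdot\,;\cdot)$ with a margin uniform in $p$.

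Extend periodically in $y$ and put

$$(\phi_p^j,\Xi_p^j)(x)=2^{-j}\Theta(p,x;2^jx),\qquad\tau_p^j=\operatorname{div}\Xi_p^j .$$

For large $j$ these functions are smooth and supported in a fixed compact subset of $D$. If $H\in L^1(D;C_{\rm per}(Q))$, then $\int_DH(x,2^jx)\,dx\to\iint H$, uniformly for $H$ in a compact set. Hence, for large $j$ and all $p$,

$$\int_DE_p\big(x,(\nabla\phi_p^j,\tau_p^j)\big)\,dx<\beta ,\tag{11}$$

still with a uniform margin.

Take a fixed nonnegative function in $C_c^\infty(D)$ equal to $1$ on the common support, multiply it by $\sup_p\|\phi_p^j\|_\infty$, and add it to $\phi_p^j$. This change tends to zero in $C^1$, so (11) persists. Now $\phi_p^j\ge0$, $\phi^j_p\to0$ uniformly, and the gradients are uniformly bounded.

Put $\tilde v_p=v_p+\phi_p^j$. By (H4), $h_p(\tilde v_p)\le h_p(v_p)+o(1)$ uniformly in $p$. Since $\tau_p^j$ is divergence free with compact support,

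$$\int\sigma_p\cdot\nabla(w-v_p)=\int(\sigma_p+\tau_p^j)\cdot\nabla(w-\tilde v_p)+\int\sigma_p\cdot\nabla\phi_p^j .$$

The last integral tends to zero uniformly, because $\{\sigma_p\}$ is compact in $L^{r'}$. Finally, (11) gives
$$\|\sigma_p+\tau_p^j-b_p(\nabla\tilde v_p)\|_{r'}\le(\beta/\Lambda)^{1/r'}$$
together with the stated weighted bound. Any sufficiently large $j$ will do. ∎

LEMMA 5. *Every family of fields $(b_p)$, tame or not, has a $\delta$-solution for every $\delta\in(0,1]$.*

PROOF. Put $M_p(x)=M_{b_p(x)}$. We use the classical theorem [13, Ch. 2, Sect. 8]: a variational inequality on a reflexive space, given by a bounded monotone hemicontinuous operator $A$ and a proper convex lsc function $\varphi$, is solvable if $(\langle Av,v-w_0\rangle+\varphi(v))/\|v\|\to\infty$ as $\|v\|\to\infty$, for some $w_0$ with $\varphi(w_0)<\infty$.

It gives $v_p$ satisfying (9) with $\delta=0$ and $\sigma_p=M_p(\nabla v_p)$. Thus $v_p$ minimizes the strictly convex function $w\mapsto h_p(w)+\int\sigma_p\cdot\nabla w$.

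To prove continuity, let $p_j\to p$, write $v_j=v_{p_j}$, and pass to a subsequence with $v_j\rightharpoonup v'$. Test the inequality for $v_j$ with a sequence $w_j\to v_p$ given by (H3). By (H2),

$$\limsup\int M_{p_j}(\nabla v_j)\cdot\nabla(v_j-v_p)\le h_p(v_p)-h_p(v')\le\int\sigma_p\cdot\nabla(v'-v_p).\tag{12}$$

Since $M_{p_j}(\nabla v_p)\to\sigma_p$ in $L^{r'}$, the nonnegative functions

$$e_j=\big(M_{p_j}(\nabla v_j)-M_{p_j}(\nabla v_p)\big)\cdot\nabla(v_j-v_p)$$

tend to zero in $L^1$. As in (5), $|\nabla v_j|^r\le C(1+e_j+|\nabla v_p|^r)$. Strict monotonicity of $M_p$ gives $\nabla v_j\to\nabla v_p$ almost everywhere along a subsequence, hence in $L^r$. Now (12) yields $h_p(v')=h_p(v_p)$ and $\nabla v'=\nabla v_p$, so $v'=v_p$ by strict convexity. Thus $p\mapsto v_p$ is norm continuous.

By Lemma 2, $\int F_{(b_p,0,0)}(\nabla v_p,\sigma_p)$ is bounded independently of $\Lambda$. Apply Lemma 4 with large $\Lambda$ and a sufficiently small error in (9). ∎

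PROOF OF THEOREM 3. Put

$$\rho(a,\zeta)=\min\Big\{1,\ \sup_\xi\,(a(\zeta)-a(\xi))\cdot(\xi-\zeta)\Big\}\ge0 .$$

By (5), $\rho$ is continuous, and it vanishes exactly when $a$ is monotone at $\zeta$. For the last assertion of the theorem, take $\rho\equiv1$ instead. In either case, for each $p$ and almost every $x$,

$$\mu(a_p(x),\zeta,\xi)=0\quad\Longrightarrow\quad\rho(a_p(x),\zeta)\,|\xi-\zeta|=0.\tag{13}$$

*Step 1: choice of the tolerance.* Let $C_1=4(1+2R)+|D|+1$ and fix $\varepsilon\in(0,1)$, with the corresponding $\mu$. We claim that there is $\delta=\delta(\varepsilon)\in(0,\varepsilon)$ with the following property. If $p\in P$, $\|u\|,\|v\|\le R$, $h_p(u)$ and $h_p(v)$ are finite, and

$$h_p(u)+h_p(v)-2h_p\Big(\frac{u+v}2\Big)+\varepsilon\int\mu(a_p,\nabla u,\nabla v)\le C_1\delta,\tag{14}$$

then

$$\|u-v\|_r\le\varepsilon,\qquad\int\rho(a_p,\nabla u)|\nabla v-\nabla u|\le\varepsilon.\tag{15}$$

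The first estimate follows from the uniform convexity of $\|\cdot\|_r^r$ on bounded sets. For the second, consider sequences satisfying (14) with $\delta_j\to0$. Along a subsequence, $p_j\to p$, $a_{p_j}\to a_p$ almost everywhere, and $\mu(a_{p_j},\nabla u_j,\nabla v_j)\to0$ almost everywhere. By (13) and dominated convergence, the integral in (15) over $\{|\nabla u_j|+|\nabla v_j|\le L\}$ tends to zero. The integral over the complement is at most $CL^{1-r}$. This proves the claim.

*Step 2: improvement.* Let $u$ be a $\delta(\varepsilon)$-solution for $(a_p^\varepsilon)$. Take $G$ from Lemma 3 with $\delta=\delta(\varepsilon)$, and put

$$e(t,a,\zeta)=\sup_\xi\Big[\varepsilon\mu(a,\zeta,\xi)-\delta-(G(t,a,\zeta)(\xi)-a^\varepsilon(\zeta))\cdot(\xi-\zeta)\Big]_+ .$$

By (5), $e$ is continuous and $e\le C(1+|\zeta|^r)$. By (7), it vanishes at $t=0$. Since $P$ is compact, there is $\varepsilon'\in(0,\varepsilon/2)$ such that

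$$\int e(\varepsilon',a_p,\nabla u_p)\le\delta\quad\text{for all }p .$$

Let $\delta''\le\delta$. By Lemma 5, the family $G_p=G(\varepsilon',a_p,\nabla u_p)$ has a $\delta''$-solution $v$. Test the inequalities for $u_p$ and $v_p$ with their midpoint and add them:

$$2\Big[h_p(u_p)+h_p(v_p)-2h_p\Big(\frac{u_p+v_p}2\Big)\Big]+\int\big(G_p(\nabla v_p)-a_p^\varepsilon(\nabla u_p)\big)\cdot\nabla(v_p-u_p)\le4\delta(1+2R).$$

The definition of $e$ gives (14), hence (15).

Put $\zeta_p=\nabla u_p$ and $\rho_p=\rho(a_p,\nabla u_p)$. By (8) and (15), for every $\Lambda$,

$$\int F_{(a_p^{\varepsilon'},\zeta_p,\rho_p)}\big(\nabla v_p,G_p(\nabla v_p)\big)<C\varepsilon .$$

Choose $\delta''$ small and $\Lambda$ large. Lemma 4 then gives a $\delta(\varepsilon')$-solution $u'$ for $(a_p^{\varepsilon'})$ such that

$$\|u'_p-u_p\|_r+\int\rho(a_p,\nabla u_p)|\nabla u_p'-\nabla u_p|\le C\varepsilon\qquad(p\in P).\tag{16}$$

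*Step 3: passage to the limit.* Start with $\varepsilon_1=1/2$, using Lemma 5, and iterate Step 2. We obtain $\delta(\varepsilon_j)$-solutions $u^j$ for $(a_p^{\varepsilon_j})$, with $\varepsilon_j\le2^{-j}$. By (16), $u_p^j$ converges in $L^r$, uniformly in $p$. Its limit $U_p$ is therefore continuous into $L^r$, and $\|U_p\|\le R$. If $\rho\equiv1$, the gradients also converge uniformly in $L^1$.

It remains to prove (2). Fix $p$, drop it from $a_p$ and $U_p$, and put $\xi^j=\nabla u_p^j$. Since $\|a^{\varepsilon_j}(\xi^j)-a(\xi^j)\|_{r'}\le C\varepsilon_j$, inequality (9) holds for $u_p^j$ with $\sigma^j=a(\xi^j)$ and errors tending to zero. Along a subsequence, $\sigma^j\rightharpoonup\sigma$ in $L^{r'}$. Testing with $w_0$ and using (H2) gives $h_p(U)<\infty$. Testing with $U$ then gives

$$\limsup\int\sigma^j\cdot(\xi^j-\nabla U)\le0.\tag{17}$$

By (16), for almost every $x$,

$$\sum_j\rho(a(x),\xi^j(x))\,|\xi^{j+1}(x)-\xi^j(x)|<\infty .$$

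If $\xi^j(x)$ has a cluster point with $\rho>0$, it eventually stays near that point and has summable steps, so it converges.

Let $D_1$ be the set on which the full sequence $\xi^j$ converges. Almost everywhere on $D_1$, its limit is $\nabla U$ and $\sigma=a(\nabla U)$. For almost every $x\notin D_1$, the field $a(x)$ is monotone at every cluster point of $\xi^j(x)$. Together with (5), this shows that for every $\eta\in L^r(D;\mathbb R^n)$ equal to $\nabla U$ on $D_1$,

$$\liminf\,(\sigma^j-a(\eta))\cdot(\xi^j-\eta)\ge0\quad\text{almost everywhere}.$$

These functions are bounded below by $-C(1+|\eta|^r)$. Fatou's lemma gives

$$\liminf\int(\sigma^j-a(\eta))\cdot(\xi^j-\eta)\ge0.\tag{18}$$

By (17), it follows that $\int(\sigma-a(\eta))\cdot(\nabla U-\eta)\ge0$. Take $\eta=\nabla U-t\omega$, where $\omega\in L^r(D;\mathbb R^n)$ vanishes on $D_1$. Divide by $t$ and let $t\downarrow0$. We obtain $\sigma=a(\nabla U)$ on the complement of $D_1$ as well.

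Finally, (17) and (18) with $\eta=\nabla U$ give $\int\sigma^j\cdot\xi^j\to\int\sigma\cdot\nabla U$. Passing to the limit in (9) with (H2) yields (2). ∎
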